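\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\HB}{\hfill{$\Box$}}

\begin{document}

\title{Self-Stabilization Through a Balance of Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Apt and Shoja proved that Dijkstra's first self-stabilizing system,
  with $n \geq 3$ machines that have at least $n-1$ states and move one
  at a time, stabilizes in $\frac12(3n+1)(n-2)$ steps.  We give a short,
  self-contained proof of this theorem.  One inequality between moves
  and payoffs yields stability and fairness and, together with
  Dijkstra's argument about a missing value, the bound, which is exact
  for $n \geq 4$.  With at least $n$ states the proof also covers
  simultaneous moves.
\end{abstract}

\section{Introduction}

Self-stabilization began in 1974 with three examples due to Dijkstra
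\cite{Dij74}.  Each of them is a system of machines in which a machine
may move only when it holds a \emph{privilege}.  However the system is
started, it eventually has exactly one privilege (\emph{closure}),
keeps exactly one from then on (\emph{stability}), and lets each
machine move infinitely often (\emph{fairness}).

The first example is a directed ring of $n$ machines with $k$ states
each.  Hoepman \cite{Hoe99} showed that for $n \geq 3$ it suffices to
take $k \geq n-1$, provided the machines move one at a time.  Apt and
Shoja \cite{AS18} recast the system as a strategic game and proved,
under the same assumptions, that it stabilizes in $\frac12(3n+1)(n-2)$
steps.  They first establish stability, fairness and closure, and then
go through the execution a second time to count its steps, with
separate arguments for its beginning, its middle and its end.

Here we obtain their theorem from a single count.  A machine can make
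at most one move more than its predecessor, so it is enough to bound
the number of moves of the first machine.  We show that, before
stabilization, this number is smaller than the number of privileges
present at the outset, provided there are at most $k$ of these.  After
one step there are at most $n-1$ privileges, and the bound follows by
summation.

The whole proof is in Section \ref{sec:analysis} and relies on no
outside result.  Section \ref{sec:sim} extends it to simultaneous moves
when $k \geq n$.  In the last section we say which ideas are borrowed
and what has been simplified.

\section{Preliminaries}

We use the terminology of \cite{AS18}.  In a \bfe{strategic game} each
player $i \in \{1, \ldots, n\}$ picks a strategy $s_i$ and receives a
payoff $p_i(s)$ that depends on the \bfe{joint strategy}
$s = (s_1, \ldots, s_n)$.  In a \bfe{step} $s \to t$ one player
\bfe{moves}, that is, changes his strategy so that his payoff strictly
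increases.  We call a player \bfe{privileged} in $s$ if he can move in
$s$, in other words, if he is not playing a best response.  A joint
strategy is a \bfe{Nash equilibrium} if it has no privileged player and
is \bfe{legitimate} if it has exactly one.

A sequence of steps $s^0 \to s^1 \to \cdots$ that is infinite or ends
in a Nash equilibrium is an \bfe{improvement path}.  We write
$s \to^* t$ for a finite segment of such a path.  A \bfe{scheduler} $f$
prescribes the improving strategy $f(s,i)$ that a privileged player $i$
adopts if he moves in $s$.  It does not prescribe who moves.  The paths
that obey it are said to be \bfe{generated} by $f$.

\begin{definition}
  A scheduler $f$ \textbf{ensures self-stabilization in $N$ steps} if
  in each improvement path $s^0 \to s^1 \to \cdots$ generated by $f$
  all players move infinitely often and $s^\ell$ is legitimate for all
  $\ell \geq N$.
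\end{definition}

\section{Dijkstra's first solution as a game}

Place $n \geq 3$ players on a directed ring.  The predecessor of player
$i$ is player $i-1$, where the index $0$ stands for $n$.  The
strategies of each player are the \bfe{colours} $0, \ldots, k-1$, where
$k \geq 2$.  The game $\mathcal{G}$ of \cite{AS18} has the payoffs
\[
p_1(s) := \begin{cases}
  1 & \text{if } s_1 \neq s_n \\
  0 & \text{otherwise}
\end{cases}
\qquad\quad
p_i(s) := \begin{cases}
  1 & \text{if } s_i = s_{i-1} \\
  0 & \text{otherwise}
\end{cases}
\quad (i \neq 1).
\]
Thus the privileged players are those with payoff $0$, and a player
$i \neq 1$ can move only by copying the colour of his predecessor.  A
scheduler has a choice only for player 1.  From now on $f$ is the
scheduler with
\[
f(s,1) = (s_1 + 1) \bmod k.
\]
The paths it generates are the executions of Dijkstra's first system.
Our aim is the following result, which is Theorem 6 of \cite{AS18}.

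\begin{theorem} \label{thm:main}
  If $n \geq 3$ and $k \geq n-1$, then $f$ ensures self-stabilization
  in $\mathcal{G}$ in
  \[
  B := \tfrac12(3n+1)(n-2) = n(n-2) + \tbinom{n}{2} - 1
  \]
  steps.
\end{theorem}

\section{An analysis of the game} \label{sec:analysis}

Legitimacy can be recognized without looking at the payoff of player 1.

\begin{note} \label{not:legit}
  A joint strategy is legitimate iff at most one of the players
  $2, \ldots, n$ is privileged in it.  In particular, some player is
  always privileged.
\end{note}

\begin{proof}
  If none of these players is privileged in $s$, then $s_1 = s_n$, so
  player 1 is privileged.  If exactly one is, then the colour changes
  exactly once along $s_1, \ldots, s_n$, so player 1 is not.  If two or
  more are, then $s$ is not legitimate.
\HB
\end{proof}

Given a segment $s \to^* t$, let $m_i$ be the number of moves that
player $i$ makes in it.  A player gains payoff with each move of his
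own and can lose it only through a move of his predecessor.  This gives
the following balance.

\begin{lemma} \label{lem:balance}
  For every segment $s \to^* t$ and every player $i$
  \begin{equation} \label{eq:balance}
    m_i - m_{i-1} \leq p_i(t) - p_i(s).
  \end{equation}
\end{lemma}

\begin{proof}
  Both sides add up over consecutive steps, so consider a single step.
  If $i$ moves, both sides are $1$.  If $i-1$ moves, the left side is
  $-1$ and the right side is at least $-1$.  Otherwise both sides are
  $0$.
\HB
\end{proof}

\begin{corollary} \label{cor:stable}
  Along each improvement path the number of privileged players never
  increases, legitimacy is preserved, and all players move infinitely
  often.
\end{corollary}

\begin{proof}
  Summing (\ref{eq:balance}) over all $i$ gives
  $\sum_i p_i(s) \leq \sum_i p_i(t)$, which is the first claim.  Since
  some player is always privileged, legitimacy is preserved and the
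  path is infinite.  So some player moves infinitely often.  By
  (\ref{eq:balance}) so does his predecessor, and so on around the
  ring.
\HB
\end{proof}

The scheduler and the number of colours enter only through the next
lemma.  The second paragraph of its proof is Dijkstra's argument
\cite{Dij82}.

\begin{lemma} \label{lem:first}
  Let $s \to^* t$ be a segment generated by $f$ that contains no
  legitimate joint strategy.  If at most $d$ players are privileged in
  $s$, where $d \leq k$, then $m_1 \leq d-1$.
\end{lemma}

\begin{proof}
  As $d \geq 1$, we can assume that player 1 moves.  Let $u$ be the
  joint strategy just before his first move, and rotate the colours so
  that $u_1 = u_n = 0$.  As $u$ is not legitimate, it is not constant.
  So each colour in $u$ is held by some player whose predecessor holds
  a different colour.  Such a player is not player 1 and hence is
  privileged.  By Corollary \ref{cor:stable} at most $d$ players are
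  privileged in $u$, and player 1 is one of them.  So $u$ contains at
  most $d-1$ colours, among them $0$, and therefore misses a colour
  $c \in \{1, \ldots, d-1\}$.

  Suppose that player 1 makes a $c$-th move.  He has then gone through
  the colours $1, \ldots, c$ while the others have only copied, so he
  is the sole holder of $c$.  Until he moves again, the holders of $c$
  form a set $\{1, \ldots, j\}$, since the players $2, \ldots, j$
  cannot move and only player $j+1$ can acquire $c$.  A further move of
  player 1 thus requires $j = n$, that is, a constant and hence
  legitimate joint strategy.  So $m_1 \leq c \leq d-1$.
\HB
\end{proof}

\noindent
\emph{Proof of Theorem \ref{thm:main}.}
Let $s^0 \to s^1 \to \cdots \to s^\ell = t$, where $\ell \geq 1$, be
generated by $f$ and contain no legitimate joint strategy.  By
Corollary \ref{cor:stable} it suffices to show that $\ell < B$.

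We count the moves in $s^1 \to^* t$.  The player who moved in the first
step is not privileged in $s^1$, so Lemma \ref{lem:first} with
$d = n-1$ gives $m_1 \leq n-2$.  By Note \ref{not:legit} at most $n-3$
of the payoffs $p_2(t), \ldots, p_n(t)$ equal $1$.  Adding up
(\ref{eq:balance}) for the players $2, \ldots, i$ we therefore get
\[
m_i \;\leq\; m_1 + \sum_{j=2}^{i} p_j(t) \;\leq\; n-2 + \min(i-1,\, n-3).
\]
The minimum equals $i-1$ except for $i = n-1$ and $i = n$, where it is
smaller by $1$ and by $2$.  Hence
\[
\ell \;\leq\; 1 + \sum_{i=1}^n m_i
     \;\leq\; 1 + n(n-2) + \tbinom{n}{2} - 3 \;=\; B-1,
\]
as required.
\HB
\medskip

For $n \geq 4$ the bound cannot be lowered.  For completeness we verify
this, using the example of \cite{AS18} with its last phase slightly
rearranged.

\begin{example}
  Let $n \geq 4$ and $k \geq n-1$.  For $0 \leq r \leq n-2$ put
  \[
  u^r := (r+1, r, \ldots, 1,\; n-2, n-3, \ldots, r),
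  \]
  with the entries read modulo $k$.  Consecutive entries differ, as
  $1 < n-2 < k$.  So in $u^r$ the players $n, n-1, \ldots, 2$ can move
  in this order, which shifts the colours one place to the right.  If
  $r < n-2$, the players $1$ and $n$ then both hold $r+1$, and a move
  of player 1 yields $u^{r+1}$.  Thus
  \[
  (0, n-2, n-3, \ldots, 0) \to u^0 \to^* u^1 \to^* \cdots \to^* u^{n-2}
  \]
  is generated by $f$ and has $1 + n(n-2)$ steps.  Continue from
  $v := u^{n-2}$ with the sweeps $n, n-1, \ldots, j$ for
  $j = 2, \ldots, n-2$.  After the sweep that ends with $j$ the first
  $j$ players hold $v_1$ and the others hold $v_2, \ldots, v_{n-j+1}$,
  so the next sweep is possible.  The sweeps take
  $(n-1) + \cdots + 3 = \binom{n}{2} - 3$ steps.  So after $B-1$ steps
  in all we are in $(v_1, \ldots, v_1, v_2, v_3)$, where both $n-1$ and
  $n$ are privileged.
\HB
\end{example}

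For $n = 3$ the bound $B = 5$ is not attained, since two steps suffice
\cite{AS18}.  Indeed, player 1 cannot move twice in a row, and by Note
\ref{not:legit} a move of player 2 or 3 leads to a legitimate joint
strategy.

\section{Simultaneous moves} \label{sec:sim}

Let us now allow any non-empty set of privileged players to move in one
step, each of them computing his new colour from the joint strategy
before the step.  With one more colour the same proof applies.

\begin{theorem} \label{thm:sim}
  If $n \geq 3$ and $k \geq n$, then $f$ ensures self-stabilization in
  $\mathcal{G}$ in $B$ steps also when simultaneous moves are allowed.
\end{theorem}

\begin{proof}
  In Lemma \ref{lem:balance} there is one new case, in which $i$ and
  $i-1$ move together.  Then the left side of (\ref{eq:balance}) is $0$
  and $p_i(s) = 0$, so the inequality holds.  The proofs of Corollary
  \ref{cor:stable} and Lemma \ref{lem:first} are unchanged.

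  In the proof of Theorem \ref{thm:main} only the bound $m_1 \leq n-2$
  for $s^1 \to^* t$ has to be checked again.  If not all players move
  in the first step, then some player moves while his predecessor does
  not.  He is not privileged in $s^1$, and we argue as before.
  Otherwise player 1 moves in the first step.  By Lemma \ref{lem:first}
  with $d = n$ he moves at most $n-1$ times in $s^0 \to^* t$, so at
  most $n-2$ times in $s^1 \to^* t$.
\HB
\end{proof}

\section{Related work and discussion}

The idea that a value held only by the first machine must fill the ring
before that machine moves again goes back to Dijkstra \cite{Dij82}.
Hoepman \cite{Hoe99} obtained a missing value for $k = n-1$ by
locating, between the first two moves of the first machine, a moment at
which three machines agree.  His proof gives no bound on the number of
steps and quotes stability and the progress of the first machine from
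Dijkstra.  Fokkink, Hoepman and Pang \cite{FHP05} verified the result
in PVS and showed that it fails for $k = n-2$.  Lemma \ref{lem:first}
is a quantitative form of these arguments, in which the missing value
is found by counting privileges.

The closest work is \cite{AS18}, the source of the game, of Theorem
\ref{thm:main} and of the example.  There fairness is derived from an
auxiliary game on a chain, and closure from the first \emph{lean} joint
strategy, in which the players $2, \ldots, n$ hold at most $n-2$
colours.  The bound then takes three more arguments, none of which is
needed here.

\begin{itemize}
\item The possible orders of moves before the first lean joint strategy
  are enumerated.  We discard the first step instead, whoever makes it.

\item The moves of each player are classified by the origin of the
  colour he adopts.  We use (\ref{eq:balance}), which does not mention
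  colours and also gives stability and fairness.

\item The last steps before all colours agree are split into two cases,
  one of which is reduced to the other by altering the path.  We stop
  the count while the joint strategy is not yet legitimate, and its two
  zero payoffs supply the exact constant.
\end{itemize}

That a machine cannot move twice unless its predecessor moves in
between is a standard observation.  So is the use of a potential
function for this ring, see for instance \cite{Asp20}.  In fact, our
summation of (\ref{eq:balance}) amounts to using the familiar potential
that adds up the distances the privileges still have to travel to reach
the first machine.  We do not claim these ingredients as new.  The
simplification comes from keeping the payoffs in (\ref{eq:balance}) and
from applying Lemma \ref{lem:first} after one step.

Finally, Altisen, Corbineau and Devismes \cite{ACD21} certified in Coq
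the exact worst-case stabilization time of the ring.  As we recall it,
their setting is $k \geq n$ with simultaneous moves, and their bound is
$\frac32 n(n-1) - n - 1$, which equals $B$.  We therefore credit the
bound in Theorem \ref{thm:sim} to them, though we have not compared our
argument with their formal development.  Section \ref{sec:sim} shows
that this bound and the theorem of Apt and Shoja have a common short
proof.

\begin{thebibliography}{9}

\bibitem{ACD21}
K.~Altisen, P.~Corbineau, and S.~Devismes.
\newblock Certification of an exact worst-case self-stabilization time.
\newblock In {\em Proc.\ ICDCN 2021}, pages 46--55. ACM, 2021.

\bibitem{AS18}
K.~R. Apt and E.~Shoja.
\newblock Self-stabilization through the lens of game theory.
\newblock In {\em It's All About Coordination}, LNCS 10865. Springer, 2018.
\newblock Also on arXiv, January 2019.

\bibitem{Asp20}
J.~Aspnes.
\newblock Notes on theory of distributed systems.
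\newblock arXiv:2001.04235, 2020.

\bibitem{Dij74}
E.~W. Dijkstra.
\newblock Self-stabilizing systems in spite of distributed control.
\newblock {\em Communications of the ACM}, 17(11):643--644, 1974.

\bibitem{Dij82}
E.~W. Dijkstra.
\newblock Self-stabilization in spite of distributed control (EWD 391).
\newblock In {\em Selected Writings on Computing: A Personal Perspective},
  pages 41--46. Springer, 1982.

\bibitem{FHP05}
W.~Fokkink, J.-H. Hoepman, and J.~Pang.
\newblock A note on $K$-state self-stabilization in a ring with $K = N$.
\newblock {\em Nordic Journal of Computing}, 12(1):18--26, 2005.

\bibitem{Hoe99}
J.-H. Hoepman.
\newblock Self-stabilizing mutual exclusion on a ring, even if $K = N$.
\newblock arXiv:cs/9909013, 1999.

\end{thebibliography}

\end{document}
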